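# The Exact Accuracy of Average Linkage and Matching Affinity Clustering under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Agglomerative clustering is judged in practice by how well it recovers a ground truth, which its worst-case approximation ratios do not predict. We determine this accuracy asymptotically for Average Linkage and for Hajiaghayi and Knittel's *Matching Affinity Clustering*, run with exact matchings. Our model has $n=2^N$ points in two equal planted clusters, with similarities $\pm\theta$ plus independent standard Gaussian noise.

Standard separation arguments need $\theta$ of order $\sqrt{\log n}$. We show that both algorithms classify almost all points correctly if and only if $\theta\sqrt{\log n}\to\infty$. When $\theta\sqrt{2\ln n}\to\lambda$, we find the limiting accuracy of each. For Matching Affinity Clustering it is given by iterating entropic optimal transport. For Average Linkage it is given by iterating a greedy differential equation, because that algorithm turns out to balance its own lower levels. Both beat chance for every $\lambda>0$, by a margin of $2^{-1/(2\lambda)+O(\log(1/\lambda))}$ as $\lambda\to0$. In contrast, the coarse levels of Affinity Clustering are asymptotically no better than chance for every finite $\lambda$. The description of the lower levels, and the recovery threshold for Average Linkage, extend to any fixed number of planted blocks with inner-product similarities.

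## 1 Introduction

An agglomerative algorithm builds a hierarchy by merging clusters, and it never undoes a merge. Average Linkage merges the two clusters of largest average similarity. Affinity Clustering [4] merges along a spanning tree in parallel rounds. Matching Affinity Clustering [15] merges all clusters at once along a maximum matching of the average similarities, which keeps the hierarchy balanced.

Hajiaghayi and Knittel [15] support the last algorithm in two ways. They give approximation ratios near $1/3$ for revenue and, conditionally, near $2/3$ for value when $n=2^N$. They also report that it agrees with the ground truth better than Affinity Clustering on balanced data of that size. The first kind of result cannot explain the second, since a random tree attains the same ratios. This leaves three questions.

1. **Noise tolerance.** How weak can the signal be before irrevocable early mistakes destroy the clustering?
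2. **Accuracy.** When a constant fraction of the early merges are wrong, what fraction of the points end up on the correct side of the root?
3. **The role of matchings.** When does merging along perfect matchings improve accuracy?

We answer these questions in a planted model with Gaussian noise.

### 1.1 Related Work

The worst-case ratios of Average Linkage are in [9, 18], and their tightness is in [5]. Noisy block similarity matrices were used as a model for hierarchical clustering by Balakrishnan et al. [2], who study spectral methods.

The closest work is that of Ghoshdastidar, Perrot and von Luxburg [14]. In a Gaussian planted model, they show that single and complete linkage recover the hierarchy at a signal-to-noise ratio of order $\sqrt{\log n}$, and that single linkage needs this order. The stability condition of Balcan, Blum and Vempala [3] for Average Linkage also needs this order in our model. These results give exact recovery, which is a stronger conclusion than ours. Other analyses first denoise the data spectrally [8], or start Average Linkage from communities found by another method [11]. We know of no earlier formula for the limiting accuracy of either algorithm studied here.

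Two clusters can be recovered almost exactly in polynomial time once $\theta\sqrt n\to\infty$ [10]. Our lower bounds therefore also quantify how far the two algorithms are from optimal.

For a single random matching we use local weak convergence, following Aldous and Steele [1]. The idea that extreme-value noise produces an entropy term in a matching problem is familiar in economics, where the noise is attached to individual–type pairs [7, 13]. The main difficulty here is that every level of the hierarchy reuses the noise that selected the levels below it.

### 1.2 Our contributions

**The model.** Fix a finite set $\mathcal X\subset\mathbb R^d$ of at least two unit vectors. There are $n=2^N$ points with labels $x_i\in\mathcal X$, whose empirical law tends to a law $\mu_0$ of full support. Points with a common label form a *block*. The similarities are
$$w_{ij}=\theta\langle x_i,x_j\rangle+Z_{ij},$$
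where $\theta=\theta_n\ge0$ and the $Z_{ij}=Z_{ji}$ are independent standard Gaussians. In the *two-cluster model*, $\mathcal X=\{-1,1\}$ and both blocks have $n/2$ points. Put
$$\beta=\sqrt{2\ln n},\qquad \lambda_n=\theta\beta .$$

The *centroid* $x_A$ of a set $A$ is the average of its labels. In the two-cluster model, the *overlap* of a partition $P$ is
$$\mathrm{ov}(P)=\frac1n\sum_{A\in P}|A|\,|x_A|.$$
A split into two parts classifies a fraction $(1+\mathrm{ov})/2$ of the points correctly, and its Rand index is $(1+\mathrm{ov}^2)/2+O(1/n)$.

Throughout, Matching Affinity Clustering uses exact maximum-weight perfect matchings. We make no claim about its implementation with approximate matchings.

**Two recursions.** For a finitely supported law $\mu$ and a symmetric kernel $K$, define two couplings of $\mu$ with itself:
$$\pi^{\rm mat}(x,y)=e^{K(x,y)}g(x)g(y),\qquad 
\pi^{\rm avg}(x,y)=e^{K(x,y)}\int_0^\infty g_t(x)g_t(y)\,dt .$$
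In the first, $g$ is the unique positive function that makes both marginals equal to $\mu$ [20]. This is the entropic optimal transport coupling. In the second,
$$g_0=\mu,\qquad \partial_tg_t(x)=-g_t(x)\sum_y e^{K(x,y)}g_t(y).$$
Given $\lambda\ge0$, let $\mu_{\ell+1}$ be the law of $(x+y)/2$ under the coupling for $\mu=\mu_\ell$ and $K=\lambda2^\ell\langle x,y\rangle$. We use $\pi^{\rm mat}$ for Matching Affinity Clustering and $\pi^{\rm avg}$ for Average Linkage. In the two-cluster model, each algorithm thus has its own curve
$$F(\lambda)=\lim_{\ell\to\infty}\int|x|\,d\mu_\ell .$$
The limit exists because the sequence is nonincreasing. We set $F(\infty)=1$.

Our main result gives the **accuracy** of both algorithms.

**Theorem 1.** *In the two-cluster model, let $\lambda_n\to\lambda\in[0,\infty]$. For Average Linkage and for Matching Affinity Clustering, the overlap of the split at the root converges in probability to that algorithm's $F(\lambda)$. Both curves satisfy:*

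- *$F(0)=0$, and $F(\lambda)>0$ for every $\lambda>0$;*
- *$1-\frac1{2\lambda}\le F(\lambda)\le\frac1{1+e^{-2\lambda}}$ for $0<\lambda<\infty$;*
- *$\log_2F(\lambda)=-\frac1{2\lambda}+O(\log\frac1\lambda)$ as $\lambda\to0$.*

In particular, both algorithms can succeed when $\theta\to0$, so that a single similarity carries almost no information.

Behind Theorem 1 is a description of the lower levels. It shows that Average Linkage achieves **balance** there without enforcing it. For Matching Affinity Clustering, let $P_\ell$ be the partition after $\ell$ matchings. For Average Linkage, let $P(t)$ be the partition at the moment when all average similarities first drop below $t$, and put $P_\ell=P(1.8\beta/2^\ell)$ for $\ell\ge1$. In both cases $P_0$ consists of singletons.

**Theorem 2.** *In the general model, let $\lambda_n\to\lambda<\infty$ and fix $\ell$. For either algorithm, $\frac1n\sum_{A\in P_\ell}|A|\,\delta_{x_A}$ converges in probability to its $\mu_\ell$. For Average Linkage, with probability tending to one, all but $n^{0.82}$ points lie in parts of $P_\ell$ of size exactly $2^\ell$.*

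The **noise tolerance** is the same for any fixed number of blocks. Let $\mathrm{err}(P)$ be the number of points misclassified when each part of $P$ is given its most common label.

**Theorem 3.** *In the general model, each of the following holds in probability if and only if $\theta\sqrt{\log n}\to\infty$.*

*(a) For every block, the Average Linkage hierarchy has a cluster that differs from it in $o(n)$ points.*

*(b) Matching Affinity Clustering has $\mathrm{err}(P_{\ell_n})=o(n)$. Here $\ell_n\ge1$ is any given sequence with $N-\ell_n\to\infty$.*

Finally, two results identify the **advantage of matchings**.

**Theorem 4.** *In the two-cluster model with $\lambda_n$ bounded, every level of Affinity Clustering or single linkage that has $o(n)$ clusters has overlap tending to zero in probability.*

**Theorem 5.** *In the two-cluster model, add $o_i+o_j$ to each $w_{ij}$. For arbitrary offsets $o_i$, Theorem 1 remains true for Matching Affinity Clustering. Suppose that the offsets are $N(0,\varsigma^2)$ variables, independent of each other and of the noise, with fixed $\varsigma>1$. Then the root overlap of Average Linkage tends to zero in probability whenever $\theta=o(\sqrt{\log n})$.*

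## 2 Background

### 2.1 Preliminaries

We write *whp* for probability $1-n^{-\Omega(1)}$. Positive constants $c,C$ may depend on the model, on a fixed kernel, and on a positive lower bound for $\lambda_n$ when one is assumed. We ignore ties, which have probability zero.

For disjoint sets $A,B$, define
$$Z(A,B)=\frac{\sum_{i\in A,j\in B}Z_{ij}}{\sqrt{|A||B|}},\qquad 
\bar w(A,B)=\theta\langle x_A,x_B\rangle+\frac{Z(A,B)}{\sqrt{|A||B|}}.$$
Thus $\bar w(A,B)$ is the average similarity. We call its first term the *signal*.

The *height* of a merge of $A$ and $B$ is $\bar w(A,B)$. The similarity of two unions of clusters is a weighted average of the similarities of their constituents. Hence the heights in Average Linkage never increase. A cluster is *small* if it has at most $\omega=\beta^6$ points, and *large* otherwise. A merge is small or large according to the cluster it creates.

### 2.2 The loss function

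Let $V(P)=\frac1n\sum_{A\in P}|A|\|x_A\|^2$. A merge decreases $V$ by its *loss*
$$\frac1n\cdot\frac{|A||B|}{|A|+|B|}\,\|x_A-x_B\|^2 .$$
If $P'$ coarsens $P$, and $P[i]$ denotes the part containing $i$, then
$$V(P)-V(P')=\frac1n\sum_i\|x_{P[i]}-x_{P'[i]}\|^2. \tag{1}$$
Let $\kappa=\min_{x\ne y\in\mathcal X}(1-\langle x,y\rangle)$. A set with label proportions $p$ has $1-\|x_A\|^2\ge\kappa(1-\sum_xp_x^2)\ge\kappa(1-\max_x p_x)$. Therefore
$$\mathrm{err}(P)\le n(1-V(P))/\kappa. \tag{2}$$

### 2.3 Noise bounds

Let $Q$ be the upper tail of the standard Gaussian. Since $Q(z)e^{z^2/2}$ is decreasing,
$$Q(z')\le Q(z)\,e^{-(z'^2-z^2)/2}\qquad(0\le z\le z'). \tag{3}$$
Also, $Q(\alpha\beta+O(1))=n^{-\alpha^2+o(1)}$ for fixed $\alpha>0$. The following bounds are uniform, so they apply to sets chosen by an algorithm. All proofs are in the Appendix.

**Lemma 1.** *Whp, the following hold simultaneously.*

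*(a) If $j$ disjoint sets of size $a$ have $Z(A,B)<z$ for all pairs, then $(j-1)Q(z)\le8a\ln n$.*

*(b) For disjoint $A,B$, we have $|Z(A,B)|\le2\sqrt{(|A|+|B|)\ln n}$. Hence $\bar w(A,B)$ is within $2\beta/\sqrt{\min(|A|,|B|)}$ of its signal. Also, $|Z(A,[n]\setminus A)|\le2\sqrt{|A|\ln n}$, and the average noise inside $A$ is at most $2\beta/\sqrt{|A|-1}$.*

*(c) If $E$ is the set of point pairs joined by any collection of merges of any binary hierarchy, then $\sum_{ij\in E}Z_{ij}\le C\beta\sqrt{n|E|}$.*

## 3 Finding a matching in fresh noise

We first consider one level as if its noise were independent of the past. For a cluster size $s\le\omega$, put $m=n/s$ and define $b$ by $Q(b)=1/m$. Then $b=\beta-o(1)$.

*Fresh noise* is a family of independent standard Gaussians $\tilde Z_{AB}$, indexed by the pairs of at most $m$ clusters. We rescale both kinds of noise:
$$\zeta_{AB}=\beta(Z(A,B)-b),\qquad\tilde\zeta_{AB}=\beta(\tilde Z_{AB}-b).$$

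**Lemma 2.** *For $R\ge0$, we have $\mathbb E\sum_{AB}(\tilde\zeta_{AB}-R)_+\le me^{-R/2}$. Moreover, whp:*

*(a) every family of $j\ge\sqrt n$ clusters contains a pair of weight at least $-C\ln(\phi m/j)$;*

*(b) every family of even size $j$ has a perfect matching of weight at least $-Cj\ln(\phi m/j)-n^{0.6}$.*

*These hold with $\phi=e$ for the weights $\tilde\zeta$. They hold with $\phi=\beta$ for the weights $\zeta$, simultaneously for all families of disjoint $s$-sets.*

For the next two lemmas, $s$ is fixed. There are $(1-o(1))m$ clusters with types in a fixed finite set, and their empirical law tends to a law $\mu$ of full support. A pair of types $x,y$ has weight $\tilde\xi_{AB}=K_n(x,y)+\tilde\zeta_{AB}$, where the symmetric kernels $K_n$ tend to $K$. The *profile* of a matching is the empirical law of the type of a cluster together with the type of its partner.

**Lemma 3.** *Suppose that there are exactly $m$ clusters. The profile of any perfect matching whose $\tilde\xi$-weight is within $o(m)$ of the maximum converges in probability to $\pi^{\rm mat}$.*

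The *greedy matching* repeatedly takes the heaviest pair of unmatched clusters.

**Lemma 4.** *Let $\xi\le\tilde\xi$ be weights such that, for every fixed $R$, whp*
$$\sum_{AB}\big[(\tilde\xi_{AB}+R)_+-(\xi_{AB}+R)_+\big]\le n^{0.96}.$$
*Delete any $o(m)$ clusters, possibly depending on the weights. The profile of the greedy matching for $\xi$ on the remaining clusters converges in probability to $\pi^{\rm avg}$.*

## 4 Bounds on the two hierarchical clustering algorithms

### 4.1 Renewal of the noise

Both algorithms have a monotonicity property. Lowering the similarity of two points that have not yet been joined does not change the run so far. Consequently, the past can only bias the remaining noise downward.

**Lemma 5.** *Let $H$ be the history $(P_0,\dots,P_\ell)$ of either algorithm, or the partition $P(t)$ of Average Linkage for a deterministic $t$. Given $H$, the noise entries between different parts of its last partition are jointly stochastically dominated by independent standard Gaussians.*

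At level $\ell$ we write $s=2^\ell$ and $\gamma=\lambda_ns$. For two clusters of size $s$, put
$$X_{AB}=s\,\bar w(A,B)=\theta s\langle x_A,x_B\rangle+Z(A,B),\qquad
\xi_{AB}=\beta(X_{AB}-b)=\gamma\langle x_A,x_B\rangle+\zeta_{AB}.$$
The level is *early* if $\theta s\le1$ and $s\le\beta^2$.

The parts of $P_0$ are called *regular*. A part of $P_{\ell+1}$ is regular if it is the union of two regular parts of $P_\ell$, its *halves*. In Matching Affinity Clustering every part is regular.

**Lemma 6.** *For Average Linkage, whp the following hold at every early level $\ell$. All parts of $P_{\ell+1}$ have at most $6s^2$ points, and its irregular parts cover at most $n^{0.82}$ points. The halves of its regular parts are paired by the greedy matching on the set of those halves.*

The key lemma says that the downward bias barely affects the heavy pairs, which are the ones the next level uses.

**Lemma 7 (Renewal).** *Let $\ell$ be early. For either algorithm, there is a coupling with variables $\tilde Z_{AB}\ge Z(A,B)$ which, given $(P_0,\dots,P_\ell)$, are fresh noise on the regular parts of $P_\ell$. Define $\tilde X$ and $\tilde\xi$ by using $\tilde Z$ in place of $Z$. Then whp*
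$$\Delta:=\sum_{AB}\big[(\tilde X_{AB}-0.95\beta)_+-(X_{AB}-0.95\beta)_+\big]\le n^{0.95}.$$
*For Matching Affinity Clustering, whp the chosen matching is within $2n^{0.95}$ of the maximum for $\tilde X$.*

Theorem 2 follows by combining this with Section 3.

### 4.2 Freezing of the centroids

Theorem 2 covers a bounded number of levels, while the root is much higher. The next lemma bridges this gap. Once $\gamma$ is large, small clusters merge mostly with clusters of nearly the same centroid.

**Lemma 8 (Freezing).** *Suppose that $\lambda_n$ is bounded away from zero, and fix $L\ge0$. For either algorithm, the small merges made after $P_L$ have expected total loss at most $C(\lambda_n2^L)^{-1/2}+o(1)$. For Matching Affinity Clustering, uniformly in $1\le J\le N-L$,*
$$\mathbb E\big[V(P_L)-V(P_{N-J})\big]\le C(\lambda_n2^L)^{-1/2}+C2^{-cJ}+o(1).$$

### 4.3 Accuracy at the root

The large clusters of Average Linkage are governed by the signal.

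**Lemma 9.** *Suppose that $\lambda_n$ is bounded away from zero, and fix $\epsilon>0$. Whp, Average Linkage has the following properties.*

*(a) The large merges whose height exceeds their signal by at least $\epsilon\theta$ satisfy $\sum\min(|A|,|B|)=o(n)$.*

*(b) Consider any family of parts of $P(t)$ with all pairwise signals at least $t+\epsilon\theta$. It has at most one large member, and its small members cover $\beta^{O(1)}$ points.*

*(c) In the two-cluster model, every merge except the last has height at least $-o(\theta)$.*

It remains to analyze the two recursions.

**Lemma 10.** *Both curves $F$ have the three properties listed in Theorem 1.*

Theorems 1 and 3 are deduced from these lemmas in Appendix D.

## 5 Affinity Clustering accuracy bounds

In each round of Affinity Clustering, every cluster selects its heaviest outgoing edge. Its clusters, like those of single linkage, are therefore subtrees of the maximum spanning tree. These rules look at individual edges, so the effective signal does not double from level to level. For finite $\lambda$, the labels along the tree locally form a Markov chain with edge correlation $\tanh\lambda<1$, and large subtrees become evenly mixed. This leads to Theorem 4.

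Theorem 5 has a different cause. Offsets add the same amount to every perfect matching, whereas they can force Average Linkage to end with a very unequal split. Both proofs are in Appendix E.

## 6 Conclusion

Under independent Gaussian noise, Average Linkage and Matching Affinity Clustering have the same critical scale $\theta\asymp1/\sqrt{\log n}$. For two equal clusters, their limiting accuracies at that scale are given by explicit recursions. Matching Affinity Clustering beats Affinity Clustering at that scale, and it is unaffected by offsets that defeat Average Linkage.

Our results are asymptotic, and we give no convergence rates. We have not determined which of the two curves is higher. Approximate matchings and dependent noise also remain open.

## Appendix A. Noise bounds and matchings in fresh noise

**Proof of Lemma 1.** For (a), fix $a,j$ with $p=8a\ln n/(j-1)<1$. There are at most $n^{aj}$ families. For a fixed family the variables $Z(A,B)$ are independent, so all lie below $Q^{-1}(p)$ with probability at most $e^{-p\binom j2}=n^{-4aj}$. Sum over $a$ and $j$.

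For (b), each normalized noise sum is a standard Gaussian specified by a list of $k$ points, where $k=|A|+|B|$ or $k=|A|$. It exceeds $2\sqrt{k\ln n}$ in absolute value with probability at most $2n^{-2k}$. Take a union bound.

For (c), there are $n^{O(n)}$ possible sets $E$, and the sum over $E$ is $N(0,|E|)$. Take a union bound again. ∎

**Proof of Lemma 2.** By (3), $Q(b+y)\le e^{-by}/m$ for $y\ge0$. Integrating gives the expectation bound. Inequality (3) also gives
$$\beta\big(b-Q^{-1}(p)\big)\le3\ln(mp)\qquad(1/m\le p\le1/2).$$

For fresh noise, take $p=8\ln(em/j)/(j-1)$. The probability that some family of $j$ clusters has no pair above $Q^{-1}(p)$ is at most $(em/j)^je^{-p\binom j2}\le e^{-3j}$. For the true noise, take $p=9s\ln n/(j-1)$ and apply Lemma 1(a). This proves (a).

For (b), match greedily. Use (a) until fewer than $\sqrt n$ clusters remain, and note that $\sum_{i\le j}\ln(\phi m/i)\le j\ln(e\phi m/j)$. Whp, each remaining pair has absolute weight $\beta^{O(1)}$. ∎

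**The graph of heavy pairs.** In the setting of Lemmas 3 and 4, let $G_R$ be the weighted graph of pairs with $\tilde\xi>-R$. The density of $\tilde\xi_{AB}$, multiplied by $m$, converges pointwise to $e^{K(x,y)-r}$. Its integral over $r\ge-R$ converges as well.

Give each pair an independent exponential clock of rate $e^{K(x,y)}/m$. Let $G_R^*$ contain the pairs that ring by time $e^R$, with weight $-\ln(\text{time})$. By Scheffé's lemma, $G_R$ and $G_R^*$ can be coupled so that they differ in $o(m)$ weighted edges in expectation.

The usual branching-process exploration shows that both graphs converge locally, in probability, to a multitype Poisson tree. In this tree, a vertex of type $x$ has children of type $y$ and edge weight $r>-R$ with intensity
$$\mu(y)\,e^{K(x,y)-r}\,dr. \tag{4}$$
Balls of fixed radius have sizes with bounded second moments. So, by Cauchy–Schwarz, any set of $o(m)$ vertices has only $o(m)$ vertices within a fixed distance, in probability.

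**Proof of Lemma 3.** Replacing $K_n$ by $K$ changes the weight of every matching by $o(m)$. Let $\mathrm{OPT}_K$ be the maximum weight of a perfect matching, using the same noise for every kernel. Let $W_{K,R}$ be the maximum weight of a matching in $G_R$, not necessarily perfect, for the weights $\min(\tilde\xi,R)+R$.

*Truncation.* Clearly
$$\mathrm{OPT}_K\le W_{K,R}-Rm/2+\sum_{AB}(\tilde\xi_{AB}-R)_+ .$$
Conversely, a matching attaining $W_{K,R}$ leaves unmatched an independent set of $G_R$. By Lemma 2(a), this set has size $j\le Cme^{-R/C}+\sqrt n$. Completing the matching with Lemma 2(b) gives
$$\mathrm{OPT}_K\ge W_{K,R}-Rm/2-Cj\ln(em/j)-o(m).$$
Thus $(\mathrm{OPT}_K-W_{K,R}+Rm/2)/m$ tends to zero in probability, as $n\to\infty$ and then $R\to\infty$.

*Normalized kernels.* We use the following result of Nguyen and Onak [19]. In an $m$-vertex graph of bounded degree and bounded weights, the maximum matching weight can be estimated within $\epsilon m$ from bounded-radius neighborhoods of a bounded number of random vertices. It follows that two bounded-weight graph sequences with the same Poisson-tree limit have matching weights within $o(m)$ of each other. To apply the result, delete the vertices of large degree and round the weights, both at arbitrarily small cost per vertex.

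Suppose that $\sum_y\mu(y)e^{K(x,y)}=1$ for all $x$. After forgetting types, the tree (4) is the same as for the zero kernel. Hence $\mathrm{OPT}_K-\mathrm{OPT}_0=o(m)$ in probability.

*General kernels.* Write the function $g$ in $\pi^{\rm mat}$ as $\mu e^{-f}$. Then $K(x,y)-f(x)-f(y)$ is normalized. Subtracting $f(x)+f(y)$ changes all perfect matchings by the same amount, so
$$\frac{\mathrm{OPT}_K-\mathrm{OPT}_0}{m/2}\longrightarrow2\int f\,d\mu=\Phi(K),$$
where
$$\Phi(K)=\max_\pi\Big[\int K\,d\pi-\mathrm{KL}(\pi\,\|\,\mu\otimes\mu)\Big]$$
and $\pi$ ranges over couplings of $\mu$ with itself. Indeed, the bracket equals $2\int f\,d\mu-\mathrm{KL}(\pi\|\pi^{\rm mat})$. The maximizer is unique, so the convex function $\Phi$ is differentiable with gradient $\pi^{\rm mat}$.

Let $\hat\pi$ be the profile of a nearly optimal matching. Evaluate that matching for the kernel $K+tK'$, where $K'$ is symmetric. This gives
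$$t\int K'\,d\hat\pi\le\Phi(K+tK')-\Phi(K)+o(1).$$
Letting $t$ tend to zero from both sides shows that $\int K'd\hat\pi\to\int K'd\pi^{\rm mat}$. Both laws are symmetric, so this proves the lemma. ∎

**Proof of Lemma 4.** Run the greedy matching on $G_R^*$ in order of ringing time. The numbers of unmatched vertices of each type, and of matched pairs of each type, form a density-dependent Markov chain with bounded jumps and Lipschitz drift. By Kurtz's theorem [17], such a chain, divided by $m$, converges on bounded time intervals to the solution of its drift equation.

Here the unmatched densities converge to $g_t$. The matched profile, normalized by $m$, converges to $e^{K(x,y)}\int_0^{e^R}g_t(x)g_t(y)\,dt$. The unmatched mass at time $e^R$ is $O(e^{-R})$.

We transfer this to $\xi$. Call a vertex *disturbed* if it is deleted, meets an edge on which $G_R$ and $G_R^*$ differ, or meets a pair contributing more than $n^{-0.01}$ to the sum in the statement. There are $o(m)$ such vertices.

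Fix $r$. For all but $o(m)$ vertices $v$, the ball of radius $r+1$ in $G_R^*$ has no disturbed vertex. We may also require that its edge weights are more than $2n^{-0.01}$ apart from each other and from $-R$. The corresponding ball in the graph $\{\xi>-R\}$ then has the same edges in the same order.

Whether the greedy matching takes an edge depends only on its decisions about heavier adjacent edges. Hence this ball determines the partner of $v$, unless a path of $r$ edges with increasing weights starts at $v$. The expected number of such paths is at most $(Ce^R)^r/r!$. Let $n$, then $r$, and then $R$ tend to infinity. ∎

## Appendix B. Renewal of the noise

Put $\tau=0.9\beta$ and $\tau'=0.95\beta$. For Average Linkage, $P_{\ell+1}=P(\tau/2^\ell)$.

**Proof of Lemma 5.** Fix a value $h$ of $H$, and call an entry *crossing* if it joins different parts of the last partition. Lowering crossing entries leaves the weights of the chosen merges or matchings unchanged. It can only lower their competitors, and it preserves the stopping condition for each threshold.

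Thus $\Pr(H=h\mid\text{crossing entries})$ is a decreasing function. Harris's inequality [16] states that an increasing and a decreasing function of independent real variables have nonpositive covariance. Therefore conditioning on $H=h$ cannot raise the expectation of any increasing function of the crossing entries. ∎

**Proof of Lemma 6.** Every merge inside a part of $P_{\ell+1}$ has height at least $\tau/s$. The average noise inside a nonsingleton part is therefore at least $(\tau-1)/s$. Lemma 1(b) bounds its size by $6s^2$.

An irregular part of $P_{\ell+1}$ is of one of three kinds.

1. It contains an irregular part of $P_\ell$. The number of these is at most the previous number of irregular parts.
2. It is a single regular part of $P_\ell$. Any two of these have $Z(A,B)<\tau+1$. By Lemma 1(a), there are at most $n^{0.81+o(1)}$ of them.
3. It is a union of at least three regular parts of $P_\ell$.

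In the third case, consider the first merge inside the part that unites at least three regular parts. One side is a pair $A\cup B$ with $X_{AB}\ge\tau$. Some regular part $D$ on the other side has $X_{AD}+X_{BD}\ge2\tau$. By Lemma 5, the expected number of such triples is at most
$$n^3\,Q(\tau-1)\,Q\big(\sqrt2(\tau-1)\big)=n^{0.57+o(1)}.$$
There are $O(\log\beta)$ early levels. So whp the number of irregular parts stays below $n^{0.81+o(1)}$, which proves the bound on the points they cover.

Finally, let $A,B$ be any two halves, and let $y_A,y_B$ be the $X$-weights of their merges. Both clusters are present when the earlier of these merges occurs. Hence
$$X_{AB}\le\max(y_A,y_B). \tag{5}$$
The heaviest pair of halves is therefore matched. Removing it and repeating identifies the greedy matching. ∎

**Proof of Lemma 7.** Let $H=(P_0,\dots,P_\ell)$. Strassen's theorem [21] states that stochastic domination can be realized by a coordinatewise monotone coupling. Applied to Lemma 5, it provides $\tilde Z$. Since $\Delta\ge0$, it suffices to prove that $\mathbb E\Delta\le n^{0.91}$. This expectation involves only the law of one pair at a time.

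Fix a history $h$ and two regular parts $A,B$ of its last partition. Define two sets of values for the noise submatrix on $A\times B$.

- $\mathcal D$ is the set of values that give $H=h$. It depends on the entries outside the submatrix.
- $\mathcal L$ is the set of values with $X_{A'B'}<\tau$ for every $j<\ell$ and all level-$j$ parts $A'\subset A$, $B'\subset B$.

Call the pair *free* if $\mathcal L\subseteq\mathcal D$, up to null sets.

*Step 1: most pairs are free.* For Average Linkage, every pair is free on the event $H=h$. Indeed, replace the submatrix by any element of $\mathcal L$. Between $P_j$ and $P_{j+1}$, the current pieces of $A$ and of $B$ are unions of level-$j$ parts. Their cross similarities are below $\tau/2^j$, and all other similarities are unchanged. So the run up to $P_\ell$ is the same.

For Matching Affinity Clustering, we use Edmonds' duality theorem [12] in its laminar form [6]. At level $j$ there are reals $y_U$, a laminar family of odd sets $S$ of clusters, and numbers $z_S\ge0$, such that
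$$c_{UW}:=y_U+y_W+\sum_{S\ni U,W}z_S\ \ge X_{UW}$$
for all pairs, and the optimal matching has weight $\sum y_U+\sum z_S(|S|-1)/2$. That matching remains optimal when unmatched pairs receive any new weights not exceeding $c_{UW}$.

Call a pair *fragile* if $c_{UW}<\tau$. If $A\times B$ contains no fragile pair of any level below $\ell$, then $A,B$ is free. Each fragile pair affects at most one pair at level $\ell$.

The graph of fragile pairs has only $n^{O(n)}$ possibilities. There are $n^{O(n)}$ choices of partition and laminar family. Given these, the graph is determined by the signs of at most $n^2$ affine functions of $O(n)$ variables, which have $n^{O(n)}$ sign patterns.

Every fragile pair has $Z(U,W)<\tau+1$. For a fixed partition and a fixed graph with $k$ edges, this has probability at most $e^{-kQ(\tau+1)}$. By a union bound, with probability at least $1-n^{-n}$ there are at most
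$$\frac{Cn\ln n}{Q(\tau+1)}=n^{1.81+o(1)}$$
fragile pairs. The expected number of pairs that are not free is therefore at most $n^{1.81+o(1)}$.

*Step 2: free pairs have almost the full Gaussian tail.* Let $\mathbb E_0$ denote expectation for an unconditioned submatrix. Put
$$e_{AB}=\mathbb E_0(X_{AB}-\tau')_+,\qquad e'_{AB}=\mathbb E_0\big[(X_{AB}-\tau')_+\mathbf 1_{\mathcal L}\big].$$
Then $e_{AB}\le n^{-0.9025+o(1)}$.

The definition of $\mathcal L$ involves $O(s^2)$ pairs $A',B'$. For each, $Z(A',B')$ has correlation $|A'|/s\le1/2$ with $Z(A,B)$, so their sum has variance at most $3$. Hence
$$e_{AB}-e'_{AB}\le Cs^2\int_{\tau'}^\infty Q\Big(\frac{u+\tau-2}{\sqrt3}\Big)\,du\le n^{-1.14+o(1)}.$$
Integrating first over the submatrix gives
$$\mathbb E\big[(X_{AB}-\tau')_+\mathbf 1_{H=h}\big]\ \ge\ e'_{AB}\Pr(\mathcal L\subseteq\mathcal D)\ \ge\ e'_{AB}\Pr(H=h,\ A,B\text{ free}).$$
The corresponding expectation for $\tilde X$ is $e_{AB}\Pr(H=h)$. Summing over histories and pairs, we obtain
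$$\mathbb E\Delta\le n^{1.81-0.9025+o(1)}+n^{2-1.14+o(1)}\le n^{0.91}.$$

*Step 3: near-optimality.* Take an optimal perfect matching for $\tilde X$. Its weight under $\max(X,\tau')$ is at least its $\tilde X$-weight minus $\Delta$. Keep its pairs with $X\ge\tau'$, and rematch all other clusters greedily for $X$.

By Lemma 1(a), we find pairs of weight at least $\tau'$ until at most $n^{0.9025+o(1)}$ clusters remain. By Lemma 1(b), each remaining pair costs at most $\beta^{O(1)}$. So the optimum for $X$ is at least the optimum for $\tilde X$ minus $2n^{0.95}$. Since $X\le\tilde X$, the last claim follows. ∎

**Proof of Theorem 2.** Each fixed level is early for large $n$. The statement about sizes follows from Lemma 6.

We induct on $\ell$. Both couplings have full support, so $\mu_\ell$ gives positive mass to every average of $2^\ell$ labels. Condition on the history. Use the centroids of the regular parts as types, with kernel $K_n=\lambda_n2^\ell\langle x,y\rangle$.

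For Matching Affinity Clustering, Lemma 7 supplies the hypothesis of Lemma 3. For Average Linkage, the sum in Lemma 4 is at most $\beta\Delta$, because $b-R/\beta\ge\tau'$. By Lemma 6, the next regular parts come from the greedy matching after $o(m)$ deletions. In both cases the profile converges to the required coupling, and each new centroid is the midpoint of the two old ones. ∎

## Appendix C. Freezing of the centroids

**Proof of Lemma 8.** The total loss is at most one, so events of vanishing probability can be ignored. At level $\ell$, group the regular clusters into *classes* of equal centroid. There are $q\le(s+1)^{|\mathcal X|}$ classes. Since $\lambda_n$ is bounded below, $s\le C\gamma$, and for large $n$ a level is early exactly when $\gamma\le\beta$. We repeatedly use
$$2\langle x_A,x_B\rangle=\|x_A\|^2+\|x_B\|^2-\|x_A-x_B\|^2. \tag{6}$$

*Step 1: small merges of Matching Affinity Clustering.* Let $M$ be the chosen matching. Build a comparison matching by applying Lemma 2(b) within each class, after setting aside one member of each odd class. Match the clusters set aside arbitrarily.

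At an early level, make this comparison in the fresh noise, for which $M$ is nearly optimal by Lemma 7, and take $\phi=e$. At any other level with $s\le\omega$, use the true noise and take $\phi=\beta$.

By concavity, the rescaled noise of the comparison matching is at least $-Cm\ln(\phi q)-n^{0.7}$. The rescaled noise of $M$ is at most the sum of the positive parts over all pairs. That sum has expectation at most $m$, by Lemmas 2 and 5.

The first two terms on the right of (6) have the same sum for every perfect matching. So the expected loss of the level is
$$\mathbb E\,\frac1{2m}\sum_{AB\in M}\|x_A-x_B\|^2\le\frac{C\ln(\phi(s+1))}{\gamma}+n^{-c}\le C\gamma^{-1/2}+n^{-c}.$$
For the last inequality, note that $\phi=\beta$ is used only when $\gamma>\beta$. Summing over the levels from $L$ onward proves the first claim for this algorithm.

*Step 2: large merges of Matching Affinity Clustering.* Partition the unit ball into $(C/r)^d$ cells of diameter $r=m^{-1/(d+2)}$. Compare $M$ with a matching that pairs centroids within cells as far as possible. By (6) and Lemma 1(b), the level loses at most
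$$Cm^{-2/(d+2)}+\frac{C\beta}{\theta\sqrt s}.$$
The sum over levels with $2s>\omega$ and $m>2^J$ is at most $C2^{-cJ}+o(1)$. This proves the second claim.

*Step 3: early levels of Average Linkage.* Merges inside irregular parts lose $n^{-c}$, by Lemma 6. Put $R=C'\ln(eq(1+\gamma))$ for a large constant $C'$. Call a half $A$ *late* if its merge has $\xi$-weight below $\gamma\|x_A\|^2-R-1$.

By (5), two late members of one class have $\zeta<-R-1$. A pair with $\zeta<-R-1$ and $\tilde\zeta\ge-R$ contributes at least $1/\beta$ to $\Delta$, since $R=O(\ln\beta)$. Remove the at most $2\beta\Delta$ endpoints of such pairs. By Lemma 2(a), each class retains at most $m/(q(1+\gamma))+\sqrt n$ late members. So the merges with a late half lose at most $C/\gamma+n^{-c}$.

If neither half of a merge is late, then (6) gives
$$\tfrac\gamma2\|x_A-x_B\|^2\le\zeta_{AB}+R+1.$$
Sum this inequality and use the expectation bound of Lemma 2. The expected loss of the level is again at most $C\gamma^{-1/2}+n^{-c}$.

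*Step 4: the remaining small merges of Average Linkage.* These may join clusters of unequal sizes. Their heights are at most $3\beta\theta$. Indeed, the last early level ends at a threshold below $2\beta\theta$. If there is no early level, then $\theta>1$ and all heights are at most $\theta+2\beta$.

Put $r=\beta^{-1/8}$. Call two sets *far* if their centroids are at distance at least $r$. A point is on the smaller side of at most $\log_2\omega$ small merges. So the small merges that are not far lose at most $r^2\log_2\omega=o(1)$ in total. It remains to show that there are $o(n/\omega)$ far small merges.

Divide the range of heights into windows $[t-\delta,t)$, where $\delta=\theta r^2/(4\omega^2)$. Heights have absolute value at most $\theta+2\beta$. Thus there are $\beta^{O(1)}$ windows, and those we need have $t\le4\beta\theta$.

Consider a far small merge in one window. Its sides are unions of parts of $P(t)$. All pairs of these parts have similarity below $t$. The weighted average across the merge is at least $t-\delta$, and each pair has weight at least $\omega^{-2}$ in this average. So every pair across the merge has similarity at least $t-\theta r^2/4$. By convexity, at least one of these pairs is far. Call it a *witness*. Different merges in the window have different witnesses.

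Group the small parts of $P(t)$ by size $a$ and centroid $x$. There are $\beta^{O(1)}$ groups. Groups with at most $\sqrt n$ members account for $n^{1/2+o(1)}$ merges, since each part participates in at most $\omega$ small merges.

For a group with $j>\sqrt n$ members, put $z=a(t-\theta\|x\|^2)$. All of its pairs have $Z(A,B)<z$. Lemma 1(a) gives the first of the following inequalities, and the others follow in turn:
$$j\,Q(z)\le\beta^{O(1)},\qquad z\ge\beta/2,\qquad a\theta\ge1/8. \tag{7}$$

Take two such groups, with parameters $(a,x,z)$ and $(a',x',z')$, where $z\le z'$ and $\|x-x'\|\ge r$. By (6) and the inequality of arithmetic and geometric means, a witness between them must satisfy
$$\begin{aligned}
Z(A,B)&\ge\sqrt{aa'}\,\big(t-\theta\langle x,x'\rangle-\theta r^2/4\big)\\
&\ge\sqrt{aa'}\,\Big(\frac{z}{2a}+\frac{z'}{2a'}+\frac{\theta r^2}4\Big)
\ \ge\ \sqrt{zz'}+\frac{r^2}{32}\ \ge\ z+\frac{r^2}{32}.
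\end{aligned}$$

The conditions (7) are properties of the partition $P(t)$ alone. Condition on a partition that satisfies them. By Lemma 5 and (3), the expected number of witnesses between the two groups is at most
$$jn\,Q(z+r^2/32)\le n\,\beta^{O(1)}e^{-\beta r^2/64}=n\,\beta^{O(1)}e^{-\beta^{3/4}/64}.$$
This remains $o(n/\omega)$ after summing over all pairs of groups and all windows. ∎

## Appendix D. Accuracy at the root

**Proof of Lemma 9.** For (a), let $E$ be the set of point pairs joined by these merges. Lemma 1(c) gives $\epsilon\theta|E|\le C\beta\sqrt{n|E|}$. Also, $|E|\ge\frac\omega2\sum\min(|A|,|B|)$. So the sum is at most $Cn\beta^2/(\epsilon^2\theta^2\omega)=o(n)$.

For (b), every pair in the family has average noise below $-\epsilon\theta$. Two large clusters have average noise $o(\theta)$ by Lemma 1(b), so at most one member is large. Lemma 1(a) with $z=0$ allows only $\beta^{O(1)}$ members of each small size.

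For (c), suppose that at least three clusters remain. If all are large, two of them have nonnegative signal, and hence similarity at least $-o(\theta)$. Otherwise some cluster $A$ is small. The labels sum to zero, so Lemma 1(b) gives
$$\bar w(A,[n]\setminus A)\ge-2\theta\omega/n-C\beta/\sqrt n=-o(\theta).$$
This is an average of the similarities between $A$ and the other clusters, so one of those is at least as large. ∎

**Proof of Lemma 10.** When $\lambda=0$, both couplings are product laws. Then $\mu_\ell$ is the law of the average of $2^\ell$ independent signs, and $F(0)=0$.

Let $\lambda>0$. Both recursions preserve symmetry about zero. At level zero, both couplings are proportional to $e^{\lambda xy}$. Hence
$$F(\lambda)\le\int|x|\,d\mu_1=\frac1{1+e^{-2\lambda}}.$$

At level $\ell$, rescale the coupled variables to $u=x\sqrt{\lambda2^\ell}$ and $v=y\sqrt{\lambda2^\ell}$. The rescaled variable at the next level is $(u+v)/\sqrt2$. Both couplings have the form $e^{uv}\int g_t(u)g_t(v)\,dt$, where for $\pi^{\rm mat}$ we take $g_t=g$ on $[0,1]$ and zero afterwards.

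Each $g_t$ is even, and $g_t/\mu_\ell$ is nonincreasing in $|u|$. This follows from the defining equations, because $\sum_ve^{uv}g_t(v)=\sum_v\cosh(uv)g_t(v)$ is nondecreasing in $|u|$.

*Lower bound on the second moment.* Put $U_\ell=\mathbb Eu^2$ and $\Gamma=\mathbb Euv$. Then $U_0=\lambda$ and $U_{\ell+1}=U_\ell+\Gamma$. Define
$$M_k(t)=\sum_uu^kg_t(u),\qquad p_k=\frac1{k!}\int M_k(t)^2\,dt.$$
Expanding $e^{uv}$ shows that $\sum_kp_k=1$ and $\Gamma=\sum_kkp_k$. Two applications of Cauchy–Schwarz give
$$U_\ell=\sum_k\frac1{k!}\int M_kM_{k+2}\,dt\le\sum_k\sqrt{(k+1)p_k\cdot(k+2)p_{k+2}}\le\sqrt{(1+\Gamma)\Gamma}.$$
It follows that $\Gamma\ge U_\ell-\frac12$. Since $\Gamma\le U_\ell$, it also follows that $\Gamma\ge U_\ell^2/(1+U_\ell)$.

The first bound says that
$$U_{\ell+1}-\tfrac12\ge2\big(U_\ell-\tfrac12\big). \tag{8}$$
As $|x|\le1$, we obtain $F(\lambda)\ge\lim_\ell U_\ell/(\lambda2^\ell)\ge1-1/(2\lambda)$.

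The second bound says that $h=1/U_\ell$ decreases by at least $h/(h+2)$ in each step. So $h+2\ln h$ decreases by at least one. For $\lambda<1$, we therefore have $U_{\ell_1}\ge1$ for some $\ell_1\le1/\lambda+2\ln(1/\lambda)$. By (8),
$$\lim_\ell\int x^2\,d\mu_\ell\ge\frac{2^{-\ell_1}}{2\lambda}\ge2^{-1/\lambda}\lambda^{O(1)}/2. \tag{9}$$
This proves that $F(\lambda)>0$ for every $\lambda>0$.

*Upper bound on the fourth moment.* Suppose that all even moments of $u$ are at most those of $N(0,\sigma)$, where the variance $\sigma$ is less than one. The same holds for each normalized law $\hat g_t$, by the monotonicity of $g_t/\mu_\ell$.

The coupling is a mixture of laws proportional to $e^{uv}\hat g_t(u)\hat g_t(v)$. Their normalizing constants are at least one, by Jensen's inequality. The power series of $(u+v)^{2k}e^{uv}$ has nonnegative coefficients, and odd moments vanish. We may thus bound its expectation by the Gaussian integral, which gives
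$$\mathbb E\Big(\frac{u+v}{\sqrt2}\Big)^{2k}\le\frac{(2k-1)!!}{\sqrt{1-\sigma^2}}\Big(\frac{\sigma}{1-\sigma}\Big)^k .$$
So the moment bound holds at the next level with $\sigma'=\sigma/((1-\sigma)(1-\sigma^2))$.

Start from $\sigma=\lambda<1/4$, and now put $h=1/\sigma$. Each step decreases $h$ by between $1$ and $1+1/h$. At the first level $\ell_2$ with $h<4$, we have $h\ge2$ and $\ell_2\ge1/\lambda-\ln(1/\lambda)-O(1)$. The fourth moment of $\mu_\ell$ is nonincreasing, so
$$\lim_\ell\int x^4\,d\mu_\ell\le(\lambda2^{\ell_2})^{-2}\le2^{-2/\lambda}\lambda^{-O(1)}. \tag{10}$$
Hölder's inequality gives
$$(\mathbb Ex^2)^{3/2}(\mathbb Ex^4)^{-1/2}\le\mathbb E|x|\le(\mathbb Ex^4)^{1/4}.$$
Substituting (9) and (10) proves the asymptotic formula. ∎

**Proof of Theorem 1.** Merges never increase the overlap. For finite $\lambda$, Theorem 2 therefore bounds the root overlap by $\int|x|\,d\mu_L+o(1)$ for every fixed $L$. This proves the upper bound, and settles $\lambda=0$.

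For the lower bound, let $\lambda>0$ and write $F=F(\lambda)>0$. If $\lambda$ is finite, we let $L\to\infty$ after $n\to\infty$. If $\lambda=\infty$, we take $L=0$. In both cases the term $(\lambda_n2^L)^{-1/2}$ in Lemma 8 vanishes in the limit. Error terms below are in probability.

*Matching Affinity Clustering.* Define
$$\Psi(P)=\min_{y\in\mathbb R}\frac1n\sum_i|x_{P[i]}-y|.$$
By symmetry of $\mu_L$, we have $\Psi(P_L)\ge F-o(1)$. By (1) and Cauchy–Schwarz,
$$\Psi(P_{N-J})\ge\Psi(P_L)-\sqrt{V(P_L)-V(P_{N-J})}.$$

Fix $J$. In the top $J$ levels, every average noise is $o(\theta)$. Along any subsequence on which their finitely many centroids converge and their matchings are constant, each matching maximizes $\sum x_Ax_B$ in the limit.

Such a maximizer pairs consecutive values in sorted order, up to exchanging equal values. Indeed, for $p\le q\le u\le v$, the sum $pq+uv$ exceeds the two alternatives by $(u-q)(v-p)$ and $(u-p)(v-q)$. When the number of clusters is divisible by four, sorted pairing keeps the upper half of the values apart from the lower half. It therefore preserves $\Psi$.

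By compactness, $\Psi(P_{N-1})=\Psi(P_{N-J})-o(1)$. Finally, $\Psi(P_{N-1})=\mathrm{ov}(P_{N-1})$. Apply Lemma 8 and let $J\to\infty$.

*Average Linkage.* Fix $\epsilon>0$ with $24\sqrt\epsilon<F$. We first show that
$$\mathrm{ov}(P(\epsilon\theta))\ge F-o(1).$$
Starting from $P_L$, perform just the later small merges. This defines a partition, since every merge below a small merge is small. By (1), the total decrease in overlap from these merges is at most the square root of their total loss, which Lemma 8 bounds.

A large merge decreases the overlap only if its signal is negative, and then by at most $2\min(|A|,|B|)/n$. By Lemma 9(a), such merges of height at least $\epsilon\theta$ decrease it by $o(1)$ in total. This proves the displayed bound.

Apply Lemma 9(b) to the parts of $P(\epsilon\theta)$ with centroid at least $2\sqrt\epsilon$, and separately to those with centroid at most $-2\sqrt\epsilon$. Each family has at most one large member, say $C_+$ and $C_-$. All other parts together satisfy $\sum|A||x_A|\le(2\sqrt\epsilon+o(1))n$.

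The labels sum to zero. Hence both $C_+$ and $C_-$ exist, and their label sums have absolute value at least $(F/2-3\sqrt\epsilon)n$. Any later cluster containing exactly one of them has a label sum of the same sign, of absolute value at least $(F/2-6\sqrt\epsilon)n\ge Fn/4$.

The merge that unites $C_+$ and $C_-$ thus has height at most $-\theta F^2/16+o(\theta)$. By Lemma 9(c), it is the last merge. The root overlap is therefore at least $F-12\sqrt\epsilon$. Let $\epsilon\to0$.

Lemma 10 gives the stated properties of the curves. ∎

**Proof of Theorem 3.** *Necessity.* If $\lambda_n$ does not tend to infinity, pass to a subsequence on which it has a finite limit. The proof of Theorem 2 shows that, for any two distinct labels, $P_1$ contains $\Omega(n)$ pairs carrying those labels. These pairs are never separated. Every cluster of linear size is a union of parts of $P_1$, as is every part of a later level. So both (a) and (b) fail.

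*Sufficiency.* Let $\lambda_n\to\infty$. Part (b) follows from Lemma 8 with $L=0$, together with (2) and $V(P_0)=1$.

For (a), put $\epsilon=\kappa/4$ and $t=(1-\epsilon)\theta$. A merge increases $\mathrm{err}$ by between $0$ and $\min(|A|,|B|)$. By Lemma 8 and (2), the small merges increase it by $o(n)$ in total.

A merge whose sides share a most common label does not increase $\mathrm{err}$. For any other merge, independent uniform points from the two sides have equal labels with probability at most $1/2$. Its signal is then at most $(1-\kappa/2)\theta=t-\epsilon\theta$. Lemma 9(a) now gives $\mathrm{err}(P(t))=o(n)$.

Consequently, all but $o(n)$ points with a given label $x$ lie in parts whose centroid is within $\epsilon/4$ of $x$. These parts have pairwise signal at least $t+\epsilon\theta/2$. By Lemma 9(b), one of them contains all but $o(n)$ of their points. It differs from the block of $x$ in $o(n)$ points. ∎

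## Appendix E. Affinity Clustering and offsets

**Proof of Theorem 4.** By passing to subsequences, assume that $\lambda_n\to\lambda<\infty$. Let $T$ be the maximum spanning tree. We bound the overlap of every partition of $T$ into $o(n)$ subtrees.

*The local limit of $T$.* Use the graph $G_R$ of Appendix A with $s=1$. By (4), the labels on its limiting tree, given the weighted tree, form a symmetric Markov chain with edge correlation $\tanh\lambda$.

Let $T_k$ consist of the edges $uv$ for which, in the graph of heavier edges, one endpoint lies in a component that has fewer than $k$ vertices and misses the other endpoint. Then $T_k\subseteq T$. Every component of $T_k$ has at least $k$ vertices, since otherwise its heaviest outgoing edge would belong to $T_k$. So $T_k$ misses at most $n/k$ edges of $T$.

The number of edges of $T$ outside $G_R$ is less than the number of components of $G_R$, and hence less than its independence number. By Lemma 2(a), this is at most $Cne^{-R/C}+\sqrt n$. Thus $T_k\cap G_R$ misses an arbitrarily small fraction of $T$ for large $k$ and $R$. It is determined from $G_R$ by a rule of bounded radius that does not use the labels.

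Sets of vanishing density have $T$-neighborhoods of vanishing density. This holds for each $G_R$, and the fraction of edges of $T$ outside $G_R$ tends to zero with $R$. Hence, for any fixed radius, the balls of $T$ and of $T_k\cap G_R$ agree at all but an arbitrarily small fraction of the vertices.

It follows that the labeled tree $T$ converges locally in probability to a locally finite tree. Given that tree, the labels again form the Markov chain above. The limiting tree is infinite because $T$ is connected.

*Smoothing.* Let $W$ be the symmetric random walk on $T$ that crosses an edge $uv$ with probability $1/(2\max(\deg u,\deg v))$, and otherwise stays put. Let $x$ be the vector of labels. For fixed $r$, local convergence gives
$$\frac{\|W^rx\|^2}{n}\longrightarrow\eta_r:=\mathbb E\sum_vW^{2r}(\rho,v)\,(\tanh\lambda)^{\mathrm{dist}(\rho,v)},$$
where $\rho$ is the root of the limiting tree. On an infinite connected graph, the transition probabilities of a symmetric irreducible walk tend to zero. By local finiteness and dominated convergence, $\eta_r\to0$.

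Given a partition $P$ into $o(n)$ subtrees, let $f_i\in\{-1,1\}$ be the sign of the centroid of the part containing $i$, with $f_i=1$ if that centroid is zero. The vector $f-Wf$ is supported on $o(n)$ vertices, so $\|f-W^rf\|=o(\sqrt n)$. Therefore
$$\mathrm{ov}(P)=\frac{\langle f,x\rangle}n=\frac{\langle f,W^rx\rangle}n+o(1)\le\sqrt{\eta_r}+o(1).$$
Let $r\to\infty$. ∎

**Proof of Theorem 5.** Let $o_A$ be the average offset in $A$. The offsets add $o_A+o_B$ to $\bar w(A,B)$. At each level of Matching Affinity Clustering, they add the same total to every perfect matching. Its output is therefore unchanged.

For Average Linkage, let $v$ have the smallest offset. With probability tending to one, the following hold:

- $o_v=-(\varsigma+o(1))\beta$;
- $\max_jZ_{vj}\le(1+o(1))\beta$, because $v$ is independent of the noise;
- $\sum_i|o_i|\le\varsigma n$, and $\sum_i|Z_{ij}|\le n$ for every $j$.

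Fix $\epsilon>0$. Suppose that both children of the root have at least $\epsilon n$ points, and let $B$ be the child not containing $v$. Let $D$ be the cluster with which $\{v\}$ merges. At that moment $B$ is a union of other current clusters, so $\bar w(\{v\},D)\ge\bar w(B,D)$. Cancelling $o_D$ gives
$$-(\varsigma-1+o(1))\beta+\theta\ \ge\ -\theta-(\varsigma+1)/\epsilon .$$
This is impossible for large $n$ when $\theta=o(\beta)$. So one child has fewer than $\epsilon n$ points. Since the labels sum to zero, the root overlap is at most $2\epsilon$. Let $\epsilon\to0$. ∎
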